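\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\O{\mathcal{O}}
\def\bc{\mathbf{c}}
\def\bi{\mathbf{i}}
\def\by{\mathbf{y}}
\def\ii{\mathrm{i}}
\def\one{\mathbf{1}}
\newcommand\dif{\,\mathrm{d}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp storage thresholds for symmetric models\\ smaller than a lookup table}
\author{Claude}
\date{Autonomous unpublished manuscript}
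\maketitle

\begin{abstract}
Let $\F$ be a family of sets of labelled points of the cube $\{-1,1\}^N$. Does a random set of labelled points lie inside a member of $\F$? For a neural network, $\F$ has one member for each choice of weights, and the question is whether the network can store random patterns. Let $m$ be the expected number of points at which this happens with probability one half. We prove that the threshold is sharp, with relative width $O(1/\log B)$, whenever $\F$ is invariant under signed permutations of the coordinates and $\log|\F|\le m\min(m,N)/B$ for some $(\log(N+m))^{250}\le B\le N$. For $m\ge N$, the size condition asks only that the model be smaller than a lookup table by a polylogarithmic factor, and the conclusion can fail at the size of a lookup table. In particular, fully connected threshold networks with ternary weights and at most $N^{1-\delta}$ hidden layers of equal polynomial width have a sharp storage threshold.
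\end{abstract}

\section{Introduction}
Let $\Sigma_N=\{-1,1\}^N$, and fix a set $\mathcal L$ of $L\ge1$ labels. A \emph{pattern} is an element $(x,\ell)$ of $\Omega:=\Sigma_N\times\mathcal L$, and $x$ is its \emph{input}. A \emph{model} is a family $\F$ of at least two proper subsets of $\Omega$. We think of $F\in\F$ as the set of patterns that one choice of parameters gets right. A set $X\subset\Omega$ is \emph{storable} if
\[
X\subset F\quad\text{for some }F\in\F\,.
\]
Let $X_p$ contain each pattern independently with probability $p$, and put
\begin{equation}
\Psi(p):=\P(X_p\text{ is not storable})\,,\qquad p(\epsilon):=\Psi^{-1}(\epsilon)\,,\qquad m:=|\Omega|\,p(1/2)\,.
\end{equation}
We call $m$ the \emph{capacity}. The model is \emph{symmetric} if $\F$ is invariant under permuting the $N$ input coordinates and under switching their signs.

The Ising perceptron is the symmetric model with $L=1$ whose members are the half cubes $\{x:w\cdot x\ge\kappa\sqrt N\}$, $w\in\Sigma_N$. Xu \cite{Xu} proved that it has a sharp threshold, meaning that $p(1-\epsilon)/p(\epsilon)\to1$. His proof combines the two symmetries with the geometry of half cubes. Our main result is that the geometry is not needed: symmetry and a bound on the size of the model suffice.

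\begin{thm}\label{thm:main}
For every $\epsilon\in(0,1/2)$ there is $C>0$ such that the following holds for $N$ sufficiently large depending on $(\epsilon,L)$. Let $\F$ be a symmetric model of capacity $m$, and suppose that
\begin{equation}\label{eq:size}
\log|\F|\le\frac{m\min(m,N)}{B}\qquad\text{for some}\quad(\log(N+m))^{250}\le B\le N\,.
\end{equation}
Then
\begin{equation}
\frac{p(1-\epsilon)}{p(\epsilon)}\le1+\frac{C}{\log B}\,.
\end{equation}
\end{thm}

Writing down $m$ patterns takes about $mN$ bits. So for $m\ge N$, condition \eqref{eq:size} says that the model beats a lookup table by a factor $B$. We have not tried to reduce the exponent $250$. The next result shows that in this range \eqref{eq:size} is optimal up to the polylogarithmic factor. It also shows that the width cannot be improved beyond its square when $B$ is a power of $N$, and that sign symmetry alone is not enough.

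\begin{proposition}\label{prop:examples}
The following models exist for all large $N$.
\begin{enumerate}[(i)]
\item For each fixed $A>1$, a symmetric model with $m=N^{A+o(1)}$, $\log|\F|\le4mN$ and $p(1/2)/p(1/10)\ge2$.
\item A symmetric model satisfying \eqref{eq:size} with $B=N^{1/2}$, for which $p(3/4)/p(1/2)\ge1+c(\log N)^{-2}$ with an absolute constant $c>0$.
\item A model invariant under sign switching and satisfying \eqref{eq:size} with $B=N^{1/4}$, for which $p(3/4)/p(1/2)\to2^{1/3}$.
\end{enumerate}
\end{proposition}

\subsection{Neural networks}
For the Ising perceptron, the capacity was predicted by Krauth and M\'ezard \cite{KM}. At $\kappa=0$ their value has been confirmed through the work of Ding and Sun \cite{DS}, Huang \cite{Huang} and Shmalo \cite{Sh}. Nakajima and Sun \cite{NS} extended Xu's sharp threshold to a broad class of activations and pattern distributions for a single neuron. Altschuler \cite{A} proved concentration of the margin for Gaussian linear constraints over an arbitrary bounded set.

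Networks with hidden layers have long been studied by the replica method; see for example \cite{BHS}. There are also rigorous estimates of the order of magnitude of their capacity, in several senses of the word \cite{BV,V}. Theorem \ref{thm:main} applies to such networks as follows. Consider the classifiers
\begin{equation}\label{eq:net}
x\longmapsto\Phi(w_1\cdot x,\dots,w_K\cdot x)\,,\qquad w_1,\dots,w_K\in\mathcal W^N\,,
\end{equation}
where $\mathcal W=-\mathcal W$ is a finite set of weights and $\Phi$ ranges over a finite set of maps $\R^K\to\mathcal L$. The graphs of these classifiers form a symmetric model, whatever the later layers $\Phi$ are. To check \eqref{eq:size}, a very crude estimate of the capacity is enough.

\begin{cor}\label{cor:nets}
Fix $\epsilon\in(0,1/2)$, $\delta\in(0,1)$ and $A>0$, and let $\mathcal L=\{0,1\}$. Then $p(1-\epsilon)/p(\epsilon)=1+O(1/\log N)$ for each of the following models.
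\begin{enumerate}[(i)]
\item The fully connected network with $1\le d\le N^{1-\delta}$ hidden layers of $K\le N^A$ units each and one output unit. Each unit maps the values $z$ of the preceding layer to $\one\{w\cdot z\ge\vartheta\}$, with weights in $\{-1,0,1\}$ and an integer $\vartheta$.
\item Any class \eqref{eq:net} of at most $\exp(N^{2-\delta})$ classifiers that includes $x\mapsto\one\{w\cdot x\ge0\}$ for all $w\in\Sigma_N$. Examples are the fully connected committee and parity machines with $\pm1$ weights and an odd number $K\le N^{1-\delta}$ of hidden units.
\end{enumerate}
\end{cor}

We are not aware of an earlier sharp threshold theorem covering these classes. For the Ising perceptron with fixed $\kappa$ one has $m\asymp N$ \cite{Xu}, so Theorem \ref{thm:main} gives width $O(1/\log N)$, where \cite{Xu} gives $(\log\log N)^{-1/10}$. The theorem does not locate the threshold. It concerns uniform inputs on the cube, and it does not cover networks with unrestricted real weights.

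\subsection{Sharp threshold theorems}
By the work of Friedgut and Bourgain \cite{F} and Hatami \cite{Hat}, a coarse threshold is always caused by small sets of coordinates. Friedgut's conjectured form of this principle has recently been proved \cite{LM,FM}. We need the following version, due to Keevash, Lifshitz, Long and Minzer. We write $\E_p$ for expectation under the $p$-biased product measure on $\{0,1\}^n$.

\begin{thmx}[{\cite[Theorem I.1.4]{KLLM}}]\label{thm:KLLM}
For every $\epsilon>0$ there is $C_1\ge1$ with the following property. Let $f:\{0,1\}^n\to\{0,1\}$ be increasing, $p\le1/2$ and $\E_p[f]\in[\epsilon,1-\epsilon]$. If $p\frac{\mathrm d}{\mathrm dp}\E_p[f]\le K$ with $K\ge1$, then some set $J$ of at most $C_1K$ coordinates satisfies
\[
\E_p[f\mid x_J=(1,\dots,1)]\ge\E_p[f]+e^{-C_1K}\,.
\]
\end{thmx}

In any application, the work lies in ruling out such a set $J$. Following Friedgut and Xu, we show that adding $J$ does no more harm than adding a small proportion of fresh random patterns. Xu does this by moving random patterns slightly until they form a copy of $J$, and by using the fact that a small move changes a half cube very little. A general model has no such continuity.

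We replace it by a combinatorial statement, Proposition \ref{prop:sample}. Fix any non-negligible collection of copies of $J$. Then, with high probability, every member of a small family that contains a random sample also contains one of these copies. This is close in spirit to the Frankl--R\"odl theorem \cite{FR}, which finds prescribed distances in dense subsets of the cube. The difference is that here the configuration must come from a collection given in advance.

The analytic input, Lemma \ref{lem:local}, is a local limit estimate for inner products between two sets of exponentially small density. Its closest predecessors are the Gaussian correlation inequality of Chakrabarti and Regev \cite{CR} and the Fourier-analytic anti-concentration and smoothness bounds of Rao and Yehudayoff \cite{RY}. We need a lower bound with constant $1-o(1)$, for exact values of several inner products, in the range of moderate deviations. The device of adding a correction term to a rectangle inequality is borrowed from \cite{CR}.

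\section{Proof Outline}\label{sec:outline}
This section states the main steps and gives the short proofs. The two longer ones are deferred to Sections \ref{sec:extension} and \ref{sec:local}. Until the end of Section \ref{sec:local}, $N$ is large and
\begin{equation}\label{eq:Lambda}
\log N\le\Lambda\le N^{1/250}\,,\qquad k:=\lfloor\tfrac14\log_2\Lambda\rfloor\,.
\end{equation}
We will eventually take $\Lambda=B^{1/250}$. Constants implied by $O(\cdot)$ in these sections are absolute, $|\cdot|$ is the Euclidean norm, and $x^i$ is the $i$-th coordinate of $x$.

\subsection{Admissible sets and their copies}
We use Xu's description of the orbits of the symmetry group \cite{Xu}. A sequence $\by=(y_1,\dots,y_j)\in\Sigma_N^j$ partitions $[N]$ into the \emph{cells}
\[
I_\alpha(\by):=\{i\in[N]:(y_1^iy_2^i,\dots,y_1^iy_j^i)=\alpha\}\,,\qquad\alpha\in\{-1,1\}^{j-1}\,.
\]
Two sequences with the same cell sizes differ by a signed permutation: a permutation matches their cells, and a sign switch then matches their first vectors.

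\begin{defn}
A sequence $\by\in\Sigma_N^j$ is \emph{balanced} if $\big||I_\alpha(\by)|-2^{-(j-1)}N\big|\le\Lambda\sqrt N$ for all $\alpha$. A set of patterns is \emph{admissible} if every sequence of at most $k$ distinct members has balanced inputs.
\end{defn}

\begin{lemma}\label{lem:admissible}
If $p|\Omega|\le2e^\Lambda$, then $X_p$ is admissible with probability at least $1-e^{-\Lambda}$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, a uniform element of $\Sigma_N^j$ is unbalanced with probability at most $2^je^{-2\Lambda^2}$. So the expected number of offending sequences in $X_p$ is at most $\sum_{j\le k}(4e^\Lambda)^je^{-2\Lambda^2}\le e^{-\Lambda}$.
\end{proof}

Fix an admissible set $Y=\{(y_1,\ell_1),\dots,(y_s,\ell_s)\}$ with $1\le s\le k$, and write $\chi(x):=\prod_ix^i$. For $1\le j\le s$ we introduce the following notation.
\begin{itemize}
\item $\O_j\subset\Sigma_N^j$ is the set of sequences that have the same cell sizes as $(y_1,\dots,y_j)$ and whose first vector has parity $\chi(y_1)$. The set $\O_0$ consists of the empty sequence.
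\item $Q_j$ is the uniform probability measure on $\O_j$.
\item $\mu_j$ is the uniform probability measure on $\{x\in\Sigma_N:\chi(x)=\chi(y_j)\}$.
\item $F_j:=\{x:(x,\ell_j)\in F\}$ for $F\subset\Omega$.
\end{itemize}

\subsection{Adding one vector}
We build elements of $\O_s$ one vector at a time. Let $2\le j\le s$, and put $D:=2^{j-2}\le\Lambda^{1/4}$ and $\sigma:=\sqrt{N/D}$. For $\bc\in\Sigma_N^{j-1}$ with first vector $g$, and $y\in\R^N$, define $S(\bc,y)\in\R^D$ by
\[
S_\alpha(\bc,y):=\sum_{i\in I_\alpha(\bc)}g^iy^i\,.
\]
Let $t:=S((y_1,\dots,y_{j-1}),y_j)$ and $\tau:=t/\sigma$. For $\bc\in\O_{j-1}$ and $y\in\Sigma_N$, we have $(\bc,y)\in\O_j$ if and only if $S(\bc,y)=t$. This equation forces $\chi(y)=\chi(y_j)$.

The cell sizes $n_\alpha$ of $\bc\in\O_{j-1}$ satisfy $|n_\alpha-\sigma^2|\le\Lambda\sqrt N$. Also $|t_\alpha|\le2\Lambda\sqrt N$, so that $|\tau|\le\Lambda^2$. By Stirling's formula,
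\begin{equation}\label{eq:rho}
\rho:=\mu_j(S(\bc,\cdot)=t)=2\prod_\alpha2^{-n_\alpha}\binom{n_\alpha}{(n_\alpha+t_\alpha)/2}=\big(1+O(\Lambda^{-2})\big)\,2\Big(\frac2{\pi\sigma^2}\Big)^{D/2}e^{-|\tau|^2/2}\,.
\end{equation}
(The relative error is in fact $O(\Lambda^6/\sqrt N)$.) In particular $\rho\ge e^{-\Lambda^4}$, and $\rho$ does not depend on $\bc$. Define
\begin{equation}
q(\bc,y):=\rho^{-1}\one\{S(\bc,y)=t\}\,,\qquad V(\bc,y):=\sigma^{-2}|S(\bc,y)|^2-D\,.
\end{equation}
For $j=1$ put $q:=1$ and $V:=0$. In all cases
\begin{equation}\label{eq:basic}
\dif Q_j=q\dif Q_{j-1}\dif\mu_j\,,\qquad q\le e^{\Lambda^4}\,,\qquad-\Lambda\le V\le N^2\,,\qquad\int V(\bc,y)\dif\mu_j(y)=0\,.
\end{equation}
The last identity holds because the coordinates are pairwise independent under $\mu_j$. It follows from \eqref{eq:basic} that each $Q_j$ has density at most $e^{\Lambda^5}$ with respect to the uniform measure on $\Sigma_N^j$.

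Suppose now that $\bc$ is drawn from a measure $\xi$ of exponentially small support. We would like $\E_\xi[q(\bc,y)]$ to be at least $1-o(1)$ for all but exponentially few $y$. This is false, because $\xi$ may have a mean that shifts $S(\bc,y)$ away from $t$. Such a shift increases $V$, and the next lemma says that it is the only obstruction. Put
\begin{equation}
\eta:=\Lambda^{-22}\,,\qquad H:=\eta^4N\,.
\end{equation}

\begin{lemma}\label{lem:local}
There is an absolute constant $C_0$ such that the following holds. Let $1\le j\le s$, and let $\xi$ be a probability measure on $\O_{j-1}$ with $\xi\le e^{H/2}Q_{j-1}$. Then
\begin{equation}\label{eq:local}
\E_\xi\big[q(\bc,y)+\Lambda^8V(\bc,y)\big]\ge1-C_0\Lambda^{-2}
\end{equation}
for all $y$ outside a set of $\mu_j$-measure at most $e^{-H/2}$.
\end{lemma}

\subsection{Sets that contain a random sample}
Let $r$ be an integer, and let $\F$ be a family of subsets of $\Omega$, not necessarily symmetric, such that
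\begin{equation}\label{eq:r}
\Lambda^{110}\le r\le e^\Lambda\,,\qquad\log|\F|\le ra\,,\qquad\text{where }a:=\Lambda^{-110}\min(r,N)\ge1\,.
\end{equation}
For each $j\le s$, let $x_{j,1},\dots,x_{j,r}$ be independent with law $\mu_j$. We do not require independence between different values of $j$.

Given $R_j\subset\O_j$, let
\begin{equation}\label{eq:Rdown}
R_{j-1}:=\{\bc\in\O_{j-1}:Q_j(R_j\mid\bc)\ge1/\Lambda\}\,.
\end{equation}
The sequences in $R_{j-1}$ that can hardly be extended to $R_j$ inside $F$ form the set
\begin{equation}
\mathcal C_F:=\big\{\bc\in R_{j-1}:Q_j\big((\bc,y)\in R_j,\ y\in F_j\mid\bc\big)<e^{-\Lambda^{12}a}\big\}\,.
\end{equation}

\begin{lemma}\label{lem:extension}
Assume \eqref{eq:r}, and fix $j\le s$ and $R_j\subset\O_j$. With probability at least $1-e^{-2\Lambda}$, every $F\in\F$ with $x_{j,1},\dots,x_{j,r}\in F_j$ satisfies $Q_{j-1}(\mathcal C_F)<e^{-\Lambda^{13}a}$.
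\end{lemma}

The proof counts stars. A star has a centre $\bc\in R_{j-1}$ and $n$ leaves from the sample, each of which extends $\bc$ to an element of $\O_j\setminus R_j$. On average, avoiding $R_j$ costs a factor $e^{-n/\Lambda}$. If $\mathcal C_F$ is large, however, then centres in $\mathcal C_F$ avoid $R_j$ at almost no cost, and Lemma \ref{lem:local} produces too many stars. The term $V$ does no harm, because its average over a random sample is close to zero.

\begin{proposition}\label{prop:sample}
Assume \eqref{eq:r}, and let $R\subset\O_s$ satisfy $Q_s(R)\ge s/\Lambda$. With probability at least $1-e^{-\Lambda}$, every $F\in\F$ that contains all the patterns $(x_{j,i},\ell_j)$ satisfies
\[
R\cap(F_1\times\dots\times F_s)\ne\varnothing\,.
\]
\end{proposition}
\begin{proof}
Put $R_s=R$, and define $R_{s-1},\dots,R_0$ by \eqref{eq:Rdown}. Since $Q_{j-1}(R_{j-1})\ge Q_j(R_j)-1/\Lambda$, we have $Q_1(R_1)\ge1/\Lambda$, and so $R_0=\O_0$. With probability at least $1-e^{-\Lambda}$, the conclusion of Lemma \ref{lem:extension} holds for all $j\le s$. On this event, let $F$ contain the patterns, and put $\pi_j:=Q_j(R_j\cap(F_1\times\dots\times F_j))$. Then $\pi_0=1$ and
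\[
\pi_j\ge e^{-\Lambda^{12}a}\big(\pi_{j-1}-e^{-\Lambda^{13}a}\big)\,.
\]
Since $2k\le\Lambda$, induction gives $\pi_j\ge(e^{-\Lambda^{12}a}/2)^j>0$ for all $j\le s$.
\end{proof}

\subsection{Admissible sets do not boost}
The next lemma is the only place where symmetry is used.

\begin{lemma}\label{lem:noboost}
Let $\F$ be a symmetric model satisfying \eqref{eq:r}. Suppose that $|\Omega|\Delta\ge4Lr$ and $p+\Delta\le1$. Then every admissible $Y$ with $|Y|\le k$ satisfies
\[
\P(X_p\cup Y\text{ is not storable})\le\Psi(p+\Delta)+k/\Lambda+2e^{-\Lambda}\,.
\]
\end{lemma}
\begin{proof}
We may assume $s=|Y|\ge1$. Let $R$ be the random set of $(y'_1,\dots,y'_s)\in\O_s$ for which $X_p\cup\{(y'_j,\ell_j):j\le s\}$ is not storable. By symmetry, each element of $\O_s$ belongs to $R$ with the same probability. So the left-hand side equals $\E[Q_s(R)]$, which is at most $s/\Lambda+\P(Q_s(R)\ge s/\Lambda)$.

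Split $\Omega$ into $2L$ classes according to parity and label. In each class take an independent sequence of i.i.d.\ uniform patterns. Put into a set $X'$ an initial segment of each sequence, of independent Poisson length with mean $|\Omega|\Delta/(2L)\ge2r$. Then $X_p\cup X'$ has the law of $X_{p'}$ for some $p'\le p+\Delta$. All segments have length at least $r$, except with probability $2Le^{-r/4}\le e^{-\Lambda}$.

Condition on $X_p$, and suppose that $Q_s(R)\ge s/\Lambda$. By the definition of $R$, every $F\in\F$ containing $X_p$ has $R\cap(F_1\times\dots\times F_s)=\varnothing$. Apply Proposition \ref{prop:sample} to the first $r$ terms of the relevant sequences. It shows that $X_p\cup X'$ is not storable with conditional probability at least $1-2e^{-\Lambda}$. Hence $\P(Q_s(R)\ge s/\Lambda)\le\Psi(p+\Delta)+2e^{-\Lambda}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
Set $\Lambda:=B^{1/250}$, so that \eqref{eq:Lambda} holds and $m\le e^\Lambda$. Since $|\F|\ge2$, condition \eqref{eq:size} also gives $m\ge\Lambda^{124}$. Let $p_0:=p(\epsilon)$. The union of $\lceil1/\epsilon\rceil$ independent copies of $X_{p_0}$ is storable with probability at most $(1-\epsilon)^{1/\epsilon}\le1/2$. As in \cite{BT}, this yields $\epsilon m/2\le|\Omega|p_0\le m$. Put
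\[
\Delta:=p_0/\Lambda\,,\qquad r:=\lfloor|\Omega|\Delta/(4L)\rfloor\,.
\]
Then $m/\Lambda^2\le r\le m$, and \eqref{eq:r} follows from \eqref{eq:size}.

Theorem \ref{thm:KLLM} gives no information about the shape of $J$, so we apply it to a modified event. Let $f(X)=1$ if $X$ has a subset that is admissible and not storable, and $f(X)=0$ otherwise. The function $f$ is increasing. By Lemma \ref{lem:admissible}, $\tilde\Psi(p):=\E[f(X_p)]$ satisfies
\begin{equation}\label{eq:tilde}
\Psi(p)-e^{-\Lambda}\le\tilde\Psi(p)\le\Psi(p)\qquad\text{for }p\le2p_0\,.
\end{equation}

Let $C_1$ be the constant of Theorem \ref{thm:KLLM} for $\epsilon/2$, and put $w:=32C_1/\log\Lambda\le1$. Suppose for a contradiction that $p(1-\epsilon)>(1+w)p_0$. We have
\[
\int_{p_0}^{(1+w)p_0}\Big(\tilde\Psi'(p)+\frac{\Psi(p+\Delta)-\Psi(p)}{\Delta}\Big)\dif p\le2\,,
\]
and both terms of the integrand are nonnegative. So some $p$ in this interval satisfies
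\begin{equation}\label{eq:goodp}
p\,\tilde\Psi'(p)\le\frac4w=\frac{\log\Lambda}{8C_1}\,,\qquad\Psi(p+\Delta)-\Psi(p)\le\frac2{w\Lambda}\le\frac{\log\Lambda}\Lambda\,.
\end{equation}
Moreover $p\le1/2$, and $\tilde\Psi(p)\in[\epsilon/2,1-\epsilon/2]$ by \eqref{eq:tilde}. Theorem \ref{thm:KLLM} gives $J\subset\Omega$ with $|J|\le\frac18\log\Lambda\le k$ and
\begin{equation}\label{eq:boost}
\E[f(X_p\cup J)]\ge\tilde\Psi(p)+\Lambda^{-1/8}\,.
\end{equation}

Subsets of admissible sets are admissible. So if $f(X_p\cup J)=1$, then $X_p\cup Y$ is not storable for some admissible $Y\subset J$. There are at most $2^k\le\Lambda^{1/4}$ such sets $Y$. By Lemma \ref{lem:noboost}, \eqref{eq:tilde} and \eqref{eq:goodp},
\begin{align*}
\E[f(X_p\cup J)]&\le\Psi(p)+\sum_Y\Big(\P(X_p\cup Y\text{ is not storable})-\Psi(p)\Big)\\
&\le\tilde\Psi(p)+e^{-\Lambda}+\Lambda^{1/4}\cdot\frac{3\log\Lambda}{\Lambda}\,.
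\end{align*}
This contradicts \eqref{eq:boost}. Hence $p(1-\epsilon)/p(\epsilon)\le1+w=1+8000C_1/\log B$.\qed

\section{Proof of Lemma \ref{lem:extension}}\label{sec:extension}
Write $x_i:=x_{j,i}$, $Q:=Q_{j-1}$ and $n:=\lceil\Lambda^{15}a\rceil$. By \eqref{eq:r}, $n\le\Lambda^{-11}r$ and $n\log r\le r$. Split $q=q^++q^-$, where $q^+:=q\one_{R_j}$. For $F\in\F$ and a sequence $\bi=(i_1,\dots,i_l)$ of distinct indices in $[r]$ with $0\le l\le n$, let
\[
Z_F(\bi):=\int_{\mathcal C_F}\prod_{h=1}^lq^-(\bc,x_{i_h})\dif Q(\bc)\,.
\]
Call $\bi$ \emph{heavy for $F$} if $Z_F(\bi)\ge e^{-\Lambda^{13}a}\Lambda^{-2l}$. In that case, let $\xi_{F,\bi}$ be the probability measure on $\mathcal C_F$ obtained by normalizing the integrand. By \eqref{eq:basic},
\begin{equation}\label{eq:density}
\frac{\mathrm d\xi_{F,\bi}}{\mathrm dQ}\le e^{\Lambda^{13}a}\big(\Lambda^2e^{\Lambda^4}\big)^n\le e^{\Lambda^{20}a}\le e^{H/2}\,.
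\end{equation}
We first describe three likely events, and then argue deterministically on their intersection.

\medskip\noindent\emph{There are few stars.}
For $\bc\in R_{j-1}$ we have $\int q^-(\bc,y)\dif\mu_j(y)\le1-1/\Lambda$. So the random variable
\[
T:=r^{-n}\sum_{\bi}\int_{R_{j-1}}\prod_{h=1}^nq^-(\bc,x_{i_h})\dif Q(\bc)\,,
\]
where the sum is over sequences of $n$ distinct indices, has mean at most $e^{-n/\Lambda}$. By Markov's inequality, the event
\[
\mathcal E_1:=\{T\le e^{-n/(2\Lambda)}\}
\]
fails with probability at most $e^{-n/(2\Lambda)}$.

\medskip\noindent\emph{The correction term is small.}
Fix $\bc\in\O_{j-1}$. Under $\mu_j$, each $S_\alpha(\bc,\cdot)/\sigma$ is subgaussian with an absolute constant. So $V(\bc,\cdot)$ is centred and has subexponential norm $O(D)$. Bernstein's inequality \cite[Theorem 2.8.1]{HDP} gives
\[
\P\Big(\frac1r\sum_{i=1}^rV(\bc,x_i)>\Lambda^{-10}\Big)\le\exp(-2r\Lambda^{-21})\,.
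\]
Let $\mathcal E_2$ be the event that the set of $\bc$ for which this average exceeds $\Lambda^{-10}$ has $Q$-measure at most $\exp(-r\Lambda^{-21})$. By Markov's inequality, $\mathcal E_2$ fails with probability at most $\exp(-r\Lambda^{-21})$. Note that $r\Lambda^{-21}\ge\Lambda^{89}a$. So on $\mathcal E_2$, every probability measure $\xi\le e^{\Lambda^{20}a}Q$ satisfies
\begin{equation}\label{eq:Vsmall}
\frac1r\sum_{i=1}^r\E_\xi[V(\bc,x_i)]\le\Lambda^{-10}+N^2e^{\Lambda^{20}a-\Lambda^{89}a}\le2\Lambda^{-10}\,.
\end{equation}

\medskip\noindent\emph{Few sample points are exceptional.}
Let $\bi$ be heavy for $F$, and write $\xi=\xi_{F,\bi}$. Call $y$ \emph{exceptional for $(F,\bi)$} if either \eqref{eq:local} fails, or
\[
y\in F_j\quad\text{and}\quad\E_\xi[q^+(\bc,y)]>e^{-\Lambda^{12}a/2}\,.
\]
Since $\xi$ is supported on $\mathcal C_F$, we have $\int_{F_j}\E_\xi[q^+(\bc,y)]\dif\mu_j(y)\le e^{-\Lambda^{12}a}$. By Markov's inequality, \eqref{eq:density} and Lemma \ref{lem:local}, the exceptional set has $\mu_j$-measure at most $2e^{-\Lambda^{12}a/2}$.

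Let $\mathcal E_3$ be the event that, for every $F\in\F$ and every $\bi$ of length less than $n$ that is heavy for $F$, at most $\Lambda^{-11}r$ indices $i$ outside $\bi$ have $x_i$ exceptional for $(F,\bi)$. Heaviness and the exceptional set depend only on $F$ and on the sample points indexed by $\bi$. The other sample points are independent of these. A union bound therefore gives
\[
\P(\mathcal E_3^c)\le|\F|\cdot r^n\cdot2^r\big(2e^{-\Lambda^{12}a/2}\big)^{\Lambda^{-11}r}\le\exp(ra+3r-\Lambda ra/2)\le e^{-r}\,.
\]

\medskip
Altogether $\P(\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3)\ge1-e^{-2\Lambda}$. On this event, suppose that some $F\in\F$ has $x_1,\dots,x_r\in F_j$ and $Q(\mathcal C_F)\ge e^{-\Lambda^{13}a}$. Then the empty sequence is heavy for $F$.

Take any heavy $\bi$ of length less than $n$, and write $\xi=\xi_{F,\bi}$. Let $U$ be the set of indices $i$ outside $\bi$ with $x_i$ not exceptional. It omits at most $2\Lambda^{-11}r$ indices. For $i\in U$,
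\[
\frac{Z_F(\bi,i)}{Z_F(\bi)}=\E_\xi[q^-(\bc,x_i)]\ge1-C_0\Lambda^{-2}-e^{-\Lambda^{12}a/2}-\Lambda^8\,\E_\xi[V(\bc,x_i)]\,.
\]
By \eqref{eq:Vsmall} and $V\ge-\Lambda$, we have $\sum_{i\in U}\E_\xi[V(\bc,x_i)]\le4\Lambda^{-10}r$. So the ratios on the left sum to at least $(1-O(\Lambda^{-2}))r$. If $(\bi,i)$ is not heavy, its ratio is less than $\Lambda^{-2}$. Discarding these terms, we obtain
\[
\frac1r\sum_{i:\ (\bi,i)\text{ heavy}}Z_F(\bi,i)\ge\big(1-O(\Lambda^{-2})\big)Z_F(\bi)\,.
\]
Apply this $n$ times, starting from the empty sequence. Since $\mathcal C_F\subset R_{j-1}$ and $\Lambda^{13}a\le n\Lambda^{-2}$,
\[
T\ge e^{-\Lambda^{13}a}\big(1-O(\Lambda^{-2})\big)^n\ge\exp\big(-O(n\Lambda^{-2})\big)\,.
\]
This contradicts $\mathcal E_1$.\qed

\section{Proof of Lemma \ref{lem:local}}\label{sec:local}
The case $j=1$ is trivial, so let $j\ge2$. If \eqref{eq:local} failed on a large set, it would also fail on average under every measure supported on that set. We choose such a measure that is almost as concentrated as the uniform one, and we prove a local limit theorem for it.

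\subsection{Regular measures}
\begin{defn}
A probability measure $\zeta$ on $\Sigma_N$ with mean $b$ is \emph{regular} if $|b|\le\eta\sqrt N$ and
\begin{equation}\label{eq:subg}
\E_\zeta\big[e^{v\cdot(y-b)}\big]\le e^{(1+\eta)|v|^2/2}\qquad\text{for all }v\in\R^N\,.
\end{equation}
\end{defn}

\begin{lemma}\label{lem:regular}
Every $E\subset\Sigma_N$ with $|E|\ge e^{-H}2^N$ supports a regular measure.
\end{lemma}
\begin{proof}
Let $\varphi(v):=\log\big(|E|^{-1}\sum_{y\in E}e^{v\cdot y}\big)-(1+\eta)|v|^2/2$. Then $\varphi(0)=0$ and $\varphi(v)\le H-\eta|v|^2/2$. So $\varphi$ has a maximizer $v_*$, and $|v_*|^2\le2H/\eta$. Let $\zeta(y)$ be proportional to $e^{v_*\cdot y}\one_E(y)$. The equation $\nabla\varphi(v_*)=0$ gives $b=(1+\eta)v_*$, whence $|b|^2\le8\eta^3N\le\eta^2N$. The inequality $\varphi(v_*+v)\le\varphi(v_*)$ is \eqref{eq:subg}.
\end{proof}

Let $y,y'$ be independent samples from a regular measure, and let $\dist(y,y')=(N-y\cdot y')/2$ be their Hamming distance. Conditioning on $y'$ and using \eqref{eq:subg} and $|b\cdot y'|\le\eta N$, we get
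\begin{equation}\label{eq:dist}
\E\big[e^{-\lambda\dist(y,y')}\big]\le\exp\Big(-\frac{\lambda N}2\Big(1-\eta-\frac\lambda2\Big)\Big)\qquad\text{for }\lambda\ge0\,.
\end{equation}

\begin{lemma}\label{lem:walk}
Let $w$ be a sum of $l\ge1$ independent copies of $y-y'$. If $l\omega^2\le\eta$ and $0<\lambda\le1$, then
\[
\E\exp\Big(-\lambda\sum_{i=1}^N\sin^2(\omega w^i)\Big)\le\exp\big(-2(1-31\eta)\lambda l\omega^2N\big)\,.
\]
\end{lemma}
\begin{proof}
Put $f(x):=\sum_i\sin^2(\omega x^i)$, and fix $x\in\R^N$. We use the identity
\[
\sin^2(A+A')-\sin^2A=(1-2\sin^2A)\sin^2A'+\tfrac12\sin2A\sin2A'\,.
\]
The entries of $y-y'$ lie in $\{0,\pm2\}$, so
\[
f(x+y-y')\ge(1-8\omega^2)f(x)+\sin^2(2\omega)\dist(y,y')+v\cdot(y-y')\,,
\]
where $v^i:=\frac14\sin(4\omega)\sin(2\omega x^i)$. Note that $|v|^2\le4\omega^2f(x)$. By \eqref{eq:subg} and \eqref{eq:dist},
\[
\E\big[e^{-2\lambda v\cdot(y-y')}\big]\le e^{32\lambda\omega^2f(x)}\,,\qquad\E\big[e^{-2\lambda\sin^2(2\omega)\dist(y,y')}\big]\le e^{-4(1-7\eta)\lambda\omega^2N}\,.
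\]
The Cauchy--Schwarz inequality now gives
\[
\E\big[e^{-\lambda f(x+y-y')}\big]\le\exp\big(-(1-24\omega^2)\lambda f(x)-2(1-7\eta)\lambda\omega^2N\big)\,.
\]
Apply this $l$ times, replacing $\lambda$ by $(1-24\omega^2)\lambda$ at each step. The lemma follows, since $(1-24\omega^2)^l\ge1-24\eta$ and $f(0)=0$.
\end{proof}

\subsection{The moment generating function}
Let $\zeta$ be regular with mean $b$. For $z=u+\ii\theta\in\mathbb C^D$ define
\[
\phi_\bc(z):=\E_\zeta\exp\big(z\cdot S(\bc,y-b)/\sigma\big)\,,\qquad G_\bc(z):=e^{-z\cdot z/2}\phi_\bc(z)\,,
\]
where the dot product is bilinear. Let $\Gamma:=\pi\sigma\Z^D\cup\big(\pi\sigma\Z^D+\frac{\pi\sigma}2(1,\dots,1)\big)$.

\begin{lemma}\label{lem:mgf}
Let $\xi$ be a probability measure on $\Sigma_N^{j-1}$ with density at most $e^H$ with respect to the uniform measure.
\begin{enumerate}[(i)]
\item If $|z|\le\eta\sigma/3$, then $\E_\xi|G_\bc(z)|^2\le\exp\big(32\eta(1+|z|^2)\big)$.
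\item If $|u|\le\Lambda^2$ and $\theta$ is at distance at least $\eta\sigma/8$ from $\Gamma$, then $\E_\xi|\phi_\bc(z)|\le e^{-H}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\E_0$ for expectation over a uniform $\bc\in\Sigma_N^{j-1}$. By Jensen's inequality, for every integer $l\ge1$,
\begin{equation}\label{eq:holder}
\E_\xi|\phi_\bc(z)|^2\le e^{H/l}\big(\E_0|\phi_\bc(z)|^{2l}\big)^{1/l}\,.
\end{equation}
Let $e_1,e_1',\dots,e_l,e_l'$ be independent with law $\zeta$, and put
\[
W:=\sum_{h=1}^l(e_h+e_h'-2b)\,,\qquad w:=\sum_{h=1}^l(e_h-e_h')\,.
\]
Under $\E_0$, the signs $g^i$ and the indices of the cells containing the coordinates $i$ are all independent and uniform. Expanding $\phi_\bc^l\,\overline{\phi_\bc}^{\,l}$ therefore gives
\begin{equation}\label{eq:moment}
\E_0|\phi_\bc(z)|^{2l}=\E\prod_{i=1}^N\psi_i\,,\qquad\psi_i:=\avg_\alpha\cosh\Big(\frac{u_\alpha W^i+\ii\theta_\alpha w^i}\sigma\Big)\,.
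\end{equation}
Here $\avg_\alpha$ is the average over the $D$ cell indices.

(i) Take $l:=\lfloor\eta^2\sigma^2/(4(1+|z|^2))\rfloor\ge1$. Then
\begin{equation}\label{eq:l}
l|z|^2\le\eta^2\sigma^2/4\,,\qquad H/l\le8\eta^2D(1+|z|^2)\le\eta(1+|z|^2)\,.
\end{equation}
We separate the roles of $W$ and $w$. Let $M:=\lceil\eta^{-1/2}\rceil$, and set
\[
P_i:=\avg_\alpha\sinh^2(u_\alpha W^i/\sigma)\,,\qquad T_i:=M^{-2}\avg_\alpha\sin^2(M\theta_\alpha w^i/\sigma)\le\eta\,.
\]
We have $|\cosh(A+\ii A')|^2=1+\sinh^2A-\sin^2A'$ and $|\sin MA'|\le M|\sin A'|$. Hence
\[
|\psi_i|^2\le1+P_i-T_i\le e^{-T_i}\Big(1+\frac{P_i}{1-\eta}\Big)\le e^{-T_i}P_i'\,,\qquad P'_i:=\avg_\alpha\cosh^2\Big(\frac{(1+\eta)u_\alpha W^i}\sigma\Big)\,.
\]
The last step uses $\sinh^2((1+\eta)A)\ge(1+\eta)^2\sinh^2A$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\E_0|\phi_\bc(z)|^{2l}\le\Big(\E\prod_iP'_i\Big)^{1/2}\Big(\E\, e^{-\sum_iT_i}\Big)^{1/2}\,.
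\end{equation}

For the first factor, let $\Theta\in\R^N$ have independent coordinates distributed as $(1+\eta)u_\alpha(\varepsilon+\varepsilon')/\sigma$. Here $\alpha$ is a uniform cell index and $\varepsilon,\varepsilon'$ are uniform signs, all independent. Then $\prod_iP_i'=\E_\Theta[e^{\Theta\cdot W}]$. By \eqref{eq:l} we have $(1+\eta)l(\Theta^i)^2\le\eta$, and $e^x\le1+(1+\eta)x$ for $0\le x\le\eta$. So \eqref{eq:subg} gives
\[
\E\prod_iP'_i\le\E_\Theta\big[e^{(1+\eta)l|\Theta|^2}\big]\le\exp\big((1+\eta)^2l\,\E|\Theta|^2\big)=\exp\big(2(1+\eta)^4l|u|^2\big)\,.
\]
For the second factor, apply H\"older's inequality over $\alpha$, and then Lemma \ref{lem:walk} with $\lambda=M^{-2}$ and $\omega=M\theta_\alpha/\sigma$. The condition $l\omega^2\le\eta$ follows from \eqref{eq:l} and $M^2\le4/\eta$. We obtain
\[
\E\,e^{-\sum_iT_i}\le\exp\big(-2(1-31\eta)l|\theta|^2\big)\,.
\]
Thus \eqref{eq:CS} is at most $\exp\big(l(|u|^2-|\theta|^2+31\eta|z|^2)\big)$. Since $|e^{z\cdot z/2}|^2=e^{|u|^2-|\theta|^2}$, part (i) follows from \eqref{eq:holder} and \eqref{eq:l}.

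(ii) Take $l=1$, and put $\lambda:=\eta^2/(80D)$. We use the inequality $|\sin A|\ge\frac2\pi\min_{n\in\Z}|A-n\pi|$. The assumption on $\theta$ then shows that both $\avg_\alpha\sin^2(\theta_\alpha/\sigma)$ and $\avg_\alpha\cos^2(\theta_\alpha/\sigma)$ are at least $\lambda/2$. Hence $|\avg_\alpha\cos(2\theta_\alpha/\sigma)|\le1-\lambda$. Since $|W^i|\le4$ and $w^i\in\{0,\pm2\}$,
\[
|\psi_i|\le\Big|\avg_\alpha\cos(\theta_\alpha w^i/\sigma)\Big|+8|u|/\sigma\le(1-\lambda)^{\one\{w^i\ne0\}}(1+16|u|/\sigma)\,.
\]
By \eqref{eq:holder}, \eqref{eq:moment} and \eqref{eq:dist},
\[
\E_\xi|\phi_\bc(z)|^2\le\exp\big(H+16|u|\sqrt{ND}-\lambda N/8\big)\le e^{-2H}\,.
\]
Here we used $16\Lambda^2\sqrt{ND}\le H$ and $\lambda N/8\ge4H$, which follow from \eqref{eq:Lambda}.
\end{proof}

Part (i) is only an upper bound. Because $G_\bc$ is entire and $G_\bc(0)=1$, it forces $G_\bc$ to be close to $1$. Indeed, write $G_\bc(\lambda z)=1+\sum_{d\ge1}\gamma_d\lambda^d$ for $\lambda\in\mathbb C$. The average of $|G_\bc(\lambda z)|^2$ over the circle $|\lambda|=2$ is
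\[
1+\sum_{d\ge1}4^d|\gamma_d|^2\ge1+\Big|\sum_{d\ge1}\gamma_d\Big|^2=1+|G_\bc(z)-1|^2\,,
\]
by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:Gclose}
\E_\xi|G_\bc(z)-1|^2\le\exp\big(32\eta(1+4|z|^2)\big)-1\qquad\text{for }|z|\le\eta\sigma/6\,.
\end{equation}

\subsection{Fourier inversion}
We now prove Lemma \ref{lem:local}. The given measure $\xi$ has density at most $e^{H/2+\Lambda^5}\le e^H$ with respect to the uniform measure, so Lemma \ref{lem:mgf} applies. Suppose that \eqref{eq:local} fails on a set $E$ with $\mu_j(E)>e^{-H/2}$. We may take $E$ inside the support of $\mu_j$. By Lemma \ref{lem:regular}, $E$ supports a regular measure $\zeta$, with mean $b$. Put
\[
\beta(\bc):=S(\bc,b)/\sigma\,,\qquad\mathcal G:=\{\bc\in\O_{j-1}:|\beta(\bc)|\le\Lambda^{-4}\}\,.
\]
We will prove
\begin{align}
\E_\xi\E_\zeta[q]&\ge\xi(\mathcal G)-O(\Lambda^{-2})\,,\label{eq:qbound}\\
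\Lambda^8\,\E_\xi\E_\zeta[V]&\ge\xi(\mathcal G^c)-O(\Lambda^{-2})\,.\label{eq:Vbound}
\end{align}
If $C_0$ is a large enough absolute constant, their sum contradicts the choice of $E$, and the lemma follows.

\begin{proof}[Proof of \eqref{eq:Vbound}]
For real $x$ and any random variable $Z$, we have $|\E e^{\ii xZ}|^2\ge1-x^2\Var Z$. Apply Lemma \ref{lem:mgf}(i) at the point $z$ with $z_\alpha=\ii\eta^{1/4}$ and all other coordinates zero. This gives
\[
1-\sqrt\eta\;\E_\xi\big[\Var_\zeta(S_\alpha/\sigma)\big]\le\exp(-\sqrt\eta+64\eta)\,,
\]
so that $\E_\xi[\Var_\zeta(S_\alpha/\sigma)]\ge1-O(\sqrt\eta)$. Summing over $\alpha$,
\[
\E_\xi\E_\zeta[V]=\E_\xi\Big[|\beta|^2+\sum_\alpha\Var_\zeta(S_\alpha/\sigma)\Big]-D\ge\Lambda^{-8}\xi(\mathcal G^c)-O(D\sqrt\eta)\,.
\]
Finally, $\Lambda^8D\sqrt\eta\le\Lambda^{-2}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:qbound}]
Let $\bc\in\mathcal G$ and $y\in E$. Then $S(\bc,y)-t\in2\Z^D$, because $S_\alpha$ and $t_\alpha$ both have the parity of $n_\alpha$. Moreover $\sum_\alpha(S_\alpha-t_\alpha)\in4\Z$, because $\sum_\alpha S_\alpha=N-2\dist(g,y)$ and $\chi(g)\chi(y)=\chi(y_1)\chi(y_j)$. With $z=\tau+\ii\theta$, Fourier inversion on the torus $\mathbb T:=(\R/\pi\sigma\Z)^D$ gives
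\[
\E_\zeta[q(\bc,y)]=\frac1{\rho(\pi\sigma)^D}\int_{\mathbb T}\E_\zeta\big[e^{z\cdot(S-t)/\sigma}\big]\dif\theta=\frac1{\rho(\pi\sigma)^D}\int_{\mathbb T}e^{z\cdot(\beta-\tau)}\phi_\bc(z)\dif\theta\,.
\]
The integrand is invariant under translating $\theta$ by $\Gamma$. So the two balls of radius $\eta\sigma/8$ around the two points of $\Gamma$ in $\mathbb T$ contribute equally.

Outside these balls the integrand has modulus at most $e|\phi_\bc(z)|$, since $|\tau||\beta|\le1$. By Lemma \ref{lem:mgf}(ii), this region contributes at most $e^{1+\Lambda^4-H}\le\Lambda^{-2}$ in absolute value to $\E_\xi[\one_{\mathcal G}\E_\zeta[q]]$.

On the ball $\mathcal B:=\{|\theta|\le\eta\sigma/8\}$, the integrand equals $e^{-|\tau|^2/2-|\theta|^2/2}e^{z\cdot\beta}G_\bc(z)$. Let $\nu$ be the standard Gaussian measure on $\R^D$. By \eqref{eq:rho}, the two balls together contribute
\[
\big(1+O(\Lambda^{-2})\big)\int_{\mathcal B}e^{z\cdot\beta}G_\bc(z)\dif\nu(\theta)\,,
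\]
where the prefactor does not depend on $\bc$. For $\bc\in\mathcal G$,
\[
|e^{z\cdot\beta}G_\bc(z)-1|\le e\,|G_\bc(z)-1|+e\,\Lambda^{-4}|z|\,.
\]
We have $\int|z|\dif\nu\le|\tau|+\sqrt D=O(\Lambda^2)$. Also $|z|\le\eta\sigma/6$ on $\mathcal B$, so \eqref{eq:Gclose} gives
\[
\int_{\mathcal B}\E_\xi|G_\bc(z)-1|^2\dif\nu\le e^{32\eta(1+4|\tau|^2)}(1-256\eta)^{-D/2}-1=O(\eta\Lambda^4)\,.
\]
Lastly, $\nu(\mathcal B^c)\le64D/(\eta\sigma)^2\le\Lambda^{-2}$. Combining these bounds,
\[
\E_\xi\big[\one_{\mathcal G}\E_\zeta[q]\big]=\xi(\mathcal G)+O(\Lambda^{-2})\,.
\]
Since $q\ge0$, this proves \eqref{eq:qbound}.
\end{proof}

\section{Proof of Corollary \ref{cor:nets}}
Each $F\in\F$ contains half of $\Omega$. A union bound gives $1/2\le|\F|e^{-m/2}$, so $\log(N+m)=O(\log N)$ in both cases. It remains to bound $m$ from below. Suppose that $M\to\infty$ is at most polynomial in $N$, and that $M$ i.i.d.\ uniform patterns are storable with probability $1-o(1)$. Then $m\ge M/2$ for large $N$. We use two standard constructions, the clipped Hebb rule and the Bloom filter \cite{Bloom}.

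Let $n$ be odd, and let $w$ be the coordinatewise majority of $n$ independent uniform inputs. If $x$ is one of these inputs, then $w\cdot x$ is a sum of $N$ independent signs, each with mean at least $(2n)^{-1/2}$. If $x$ is an independent uniform input, the signs have mean zero. By Hoeffding's inequality, the test $w\cdot x\ge\lceil N(8n)^{-1/2}\rceil$ accepts in the first case and rejects in the second, each time with error probability at most $e^{-N/(16n)}$. Choose $n$ of order $N/\log N$ so that this error is at most $N^{-2A-2}$.

\medskip\noindent\emph{Proof of (ii).}
Take $n$ random patterns, negate the inputs labelled $0$, and let $w$ be the majority of the resulting vectors. Then $\one\{w\cdot x\ge0\}$ stores all $n$ patterns with probability $1-o(1)$. So $m\ge cN/\log N$, and \eqref{eq:size} holds with $B=N^{\delta/2}$. The committee and parity machines output the majority and the parity of the bits $\one\{w_i\cdot x\ge0\}$. For odd $K$, both reduce to a perceptron when $w_1=\dots=w_K$. Each has at most $2^{NK}$ members.

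\medskip\noindent\emph{Proof of (i).}
Counting weights and thresholds gives $\log|\F|=O(NK+(d-1)K^2)$. Take $Kn$ random patterns. Pad the inputs labelled $1$ with fresh random inputs to a total of $Kn$, and split them into $K$ groups of size $n$. Give each group one first-layer unit that performs the test above. A unit in the next layer computes the OR of these, and later layers copy it. By a union bound, all patterns are stored with probability $1-o(1)$. Hence $m\ge cNK/\log N$.

If $d\ge2$ and $K>N$, we need a second bound. Let $T:=\lceil(2A+1)\log_2N\rceil$, and let $b$ be the largest integer with $2T2^b\le K$. Choose $T$ pairs of blocks of $b$ input coordinates, with all blocks disjoint. Each pair of blocks addresses a table with $2^b$ rows and $2^b$ columns. Given $4^b/2$ random patterns, mark in every table the entries addressed by the inputs labelled $1$. Accept an input if it addresses a marked entry in all $T$ tables. At most half of each table is marked, so an input labelled $0$ is accepted with probability at most $2^{-T}$. Thus all patterns are stored with probability at least $1-1/N$.

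The network can implement this rule. The first layer computes the $2T2^b$ indicators of rows and columns. The second layer has one unit for each row of each table. It adds the indicator of that row to the indicators of the columns marked in it, and has threshold $2$. One unit in the next layer sums these with threshold $T$, and later layers copy it. Hence $m\ge cK^2/(\log N)^2$.

In all cases $\log|\F|=O(dm(\log N)^2)$ and $\min(m,N)\ge cN/\log N$. Since $d\le N^{1-\delta}$, condition \eqref{eq:size} holds with $B=N^{\delta/2}$.\qed

\section{Proof of Proposition \ref{prop:examples}}
(i) Let $L=1$. Call two distinct points \emph{close} if $x\cdot y\ge2\sqrt{AN\log N}$. Let $\Psi_0(p)$ be the probability that $X_p$ contains a close pair, and choose $p_0$ with $\Psi_0(p_0)=2/5$. Two uniform points are close with probability $N^{-2A+o(1)}$, and these events are pairwise independent for the pairs in an i.i.d.\ sample. So the first and second moment methods give $m_0:=2^Np_0=N^{A+o(1)}$.

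Let $\F$ consist of all sets of at most $4m_0$ points with no close pair. This model is symmetric, and $\log|\F|\le4m_0N$. We have $\Psi\ge\Psi_0$ and $\Psi(p_0)=2/5+o(1)$. Taking the union of two copies of $X_{p_0}$ shows that $\Psi_0(2p_0)\ge1-(3/5)^2$. Hence $p_0\le p(1/2)\le2p_0$. If each point is kept with probability $1/2$, a given close pair survives with probability $1/4$. So $\Psi_0(p_0/2)\ge1/10$, and $p(1/10)\le p_0/2$.

(ii) Let $L=1$ and $d:=\lceil\log_2N\rceil$. Let $\F$ consist of the complements of the subcubes of codimension $d$, so that $\log|\F|=O((\log N)^2)$. Looking at one subcube, and then taking a union bound over all of them, gives
\[
2^{d-1}\le m\le2^d\log(2|\F|)\,.
\]
So \eqref{eq:size} holds with $B=N^{1/2}$. Now raise $p$ from $p(1/2)$ by $\Delta:=2^{d-N}/4$. A subcube that was empty stays empty with probability at least $1/2$. Therefore $p(3/4)\ge p(1/2)+\Delta$, and $\Delta/p(1/2)=2^d/(4m)\ge c(\log N)^{-2}$.

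(iii) Let $L=3$ and $d:=\lceil\log_2N\rceil$. For each map $h:\{-1,1\}^d\to\mathcal L$, include in $\F$ the set $\{(x,\ell):\ell\ne h(x^1,\dots,x^d)\}$. This model is invariant under sign switching, and $\log|\F|=O(N)$. A set fails to be storable exactly when some value of $(x^1,\dots,x^d)$ occurs in it with all three labels. Thus
\[
\Psi(p)=1-\Big(1-\big(1-(1-p)^{2^{N-d}}\big)^3\Big)^{2^d}\,,\qquad p(\epsilon)\sim2^{2d/3-N}\Big(\log\frac1{1-\epsilon}\Big)^{1/3}\,.
\]
It follows that $m\asymp N^{2/3}$, so \eqref{eq:size} holds with $B=N^{1/4}$, while $p(3/4)/p(1/2)\to2^{1/3}$.\qed

\end{document}
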